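\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Relaxed portfolio strategies with several stocks:\\[1mm]
two targets suffice, and the sharp price of using only one}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{4mm}

We study growth rate maximization in a Black--Scholes market with several stocks when at most $1/h$ trades per time unit are allowed on average. There are no transaction costs, borrowing and short sales are excluded, and the Merton portfolio is assumed to give positive weight to every asset. For one stock, Christensen and Wittlinger showed that it is optimal to return to a fixed target whenever the portfolio leaves a fixed interval. We determine how far this extends. In every such market there is an optimal strategy with at most two targets, and one target is enough for small $h$. For general $h$ this fails already with two stocks: every strategy with one target can lose more than a third of the optimal growth rate. The efficiencies $E^1$ with one target and $E^o$ with arbitrary targets always satisfy $1-E^1\le\sqrt{1-E^o}$. If the number of stocks is unrestricted, this bound is sharp at every level of efficiency, and we identify all limits of the two efficiency curves.

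\vspace{6mm}
Key Words: portfolio optimization; growth rate; trading frequency; impulse control; constant boundary strategies; Morton--Pliska model\\[2mm]
\indent AMS subject classification: 49N25, 60G40, 93E20, 91G10

\section{Introduction}

In a Black--Scholes market, the growth rate criterion of \cite{K} is maximized by constant portfolio weights \cite{M}, and these require continuous trading. The relaxed investor of \cite{R} trades only at multiples of a period $h$. Christensen and Wittlinger \cite{CW} let him choose arbitrary stopping times $\tau_n$, subject to
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\,\E|\{n:\tau_n\le T\}|\le\frac1h .
\end{equation}
For one stock they prove that, for every $h$, a constant boundary strategy is optimal. With proportional costs such a strategy has one target for purchases and one for sales. Without these costs the two coincide, so the investor always returns to the same portfolio. The proof attaches a fictitious fee to each trade and varies the fee continuously until the optimal trading frequency equals $1/h$.

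Earlier work suggests that the same should hold for several stocks. When each trade costs a fixed fraction of wealth, the optimal strategies of Morton and Pliska \cite{MP} consist of one target and one no-trade region, for any number of stocks; see \cite{T} for additional proportional costs. For small fees the region is asymptotically an ellipsoid around the Merton portfolio \cite{AW,AMS}. Ellipsoids also appear in the optimal discretization of hedging strategies \cite{GL}, and time-based rebalancing of several stocks is analyzed for small costs in \cite{ELM}. These results concern either a given fee or a high-frequency limit. To our knowledge, the problem with several stocks and a given $h$ has not been solved.

We show that the one-stock theorem does not extend, find what replaces it, and compute the largest possible discrepancy. Throughout there are no transaction costs, the portfolio stays in the simplex, and the Merton portfolio lies in its interior. Let $V^o(h)$ be the optimal growth rate under \eqref{eq:budget}. Let $V^1(h)$ be the optimal rate among strategies that always return to the same portfolio, at arbitrary stopping times. Our results are as follows.
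\begin{enumerate}[(i)]
\item $V^o(h)$ is attained by a strategy with at most two targets (Theorem \ref{thm:two}). In each market, one target is enough for all sufficiently small $h$ (Proposition \ref{prop:small}).
\item For every $h$ there is a market with two stocks in which $V^1(h)<\frac23V^o(h)$ (Theorem \ref{thm:example}). In this market the Morton--Pliska problem has, for a certain fee, two optimal targets with different trading frequencies.
\item Let $V^M$ be the Merton rate and $V^B$ the best buy-and-hold rate. Then
\[
\bigl(V^M-V^1(h)\bigr)^2\le\bigl(V^M-V^o(h)\bigr)\bigl(V^M-V^B\bigr)
\]
(Theorem \ref{thm:root}). No better bound holds for all numbers of stocks (Theorem \ref{thm:all}). For instance, there are markets in which the efficiencies with two targets and with one are arbitrarily close to $99\%$ and $90\%$.
\end{enumerate}
By the second part of (i), high-frequency expansions cannot detect the effect.

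Some of the ideas we use are classical. The reduction to optimal stopping is that of \cite{MP}, and the fictitious fee is used as in \cite{CW}. That one constraint can be met by mixing two policies is familiar from Markov decision processes \cite{BR}. There the mixing compensates for the discreteness of the model, and \cite{CW} shows that it is not needed for one stock. Our main contribution is the construction of markets in which mixing is necessary and gains as much as it possibly can.

Section \ref{sec:merton} fixes the market. Section \ref{sec:relaxed} gives formulas for $V^1$ and $V^o$, constructs an optimal strategy, and ends with the example for two stocks. Section \ref{sec:eff} compares the efficiencies.

\section{The Merton problem}\label{sec:merton}

The market consists of a bond $S^0\equiv1$ and $d\ge2$ stocks with
\[
dS^i_t=S^i_t(\mu_i\,dt+\sigma_i\cdot dW_t),\qquad S^i_0=1 .
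\]
Here $W$ is a Brownian motion of dimension at least $d$, and $\sigma_1,\dots,\sigma_d$ are linearly independent. We put $\mu_0=0$ and $\sigma_0=0$. The filtration satisfies the usual conditions. We take $\mathcal F_0$ atomless, so that our upper bounds cover randomized strategies. The strategies we construct are not randomized.

Portfolios are points of the closed simplex $\Pi\subset\R^{d+1}$ with vertices $e_0,\dots,e_d$. Put
\[
\sigma(\pi)=\sum_i\pi^i\sigma_i,\qquad g(\pi)=\sum_i\pi^i\mu_i-\tfrac12|\sigma(\pi)|^2 .
\]
The wealth of an investor with initial capital $1$ and weights $\pi_t$ satisfies $d\log X_t=g(\pi_t)\,dt+\sigma(\pi_t)\cdot dW_t$. The Merton portfolio $\pi^*$ is the maximizer of the strictly concave function $g$ on $\{\sum_i\pi^i=1\}$. \emph{By a market we always mean one in which all $d+1$ weights of $\pi^*$ are positive.} This corresponds to the assumption $\pi^*\in(0,1)$ of \cite{CW}. We write
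\[
V^M=g(\pi^*),\qquad V^B=\max_ig(e_i)=g(e_\iota),\qquad f=g-V^B,\qquad \bar\lambda=V^M-V^B>0 ,
\]
where $\iota$ is the index of a best single asset.

If the investor starts from $b\in\Pi$ and does not trade, his weights are $\pi^{b,i}_t=b_iS^i_t/(b\cdot S_t)$. For $b$ in the interior of $\Pi$, the \emph{logarithmic coordinates} $(\log(\pi_t^{b,i}/\pi_t^{b,0}))_{i=1}^d$ form a nondegenerate Brownian motion with drift.

\section{The optimal relaxed investor with several stocks}\label{sec:relaxed}

A strategy $K=(\tau_n,\eta_n)_{n\ge0}$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\nearrow\infty$ and $\mathcal F_{\tau_n}$-measurable \emph{targets} $\eta_n\in\Pi$. At time $\tau_n$ the weights are reset to $\eta_n$, and there is no other trading. The growth rate is
\[
r_K=\liminf_{T\to\infty}\frac1T\,\E\log X_T=V^B+\liminf_{T\to\infty}\frac1T\,\E\int_0^Tf(\pi_t)\,dt .
\]
Let $\mathcal K_h$ be the set of strategies satisfying \eqref{eq:budget}, and let $V^o(h)=\sup_{K\in\mathcal K_h}r_K$. We say that $K$ has \emph{one target} if all $\eta_n$ equal the same deterministic $b\in\Pi$. The supremum of $r_K$ over such $K\in\mathcal K_h$ is $V^1(h)$.

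\subsection{Constant boundary strategies}

A \emph{cycle} is a pair $(b,\tau)$ consisting of a portfolio and an integrable stopping time. Its gain is
\[
J(b,\tau)=\E\int_0^\tau f(\pi^b_t)\,dt=\E\log(b\cdot R_\tau),\qquad\text{where } R=S/S^\iota .
\]
The second expression shows that for $b,b'\in\Pi$ and $\delta\in(0,1)$
\begin{equation}\label{eq:mix}
J((1-\delta)b+\delta b',\tau)\ge J(b,\tau)+\log(1-\delta).
\end{equation}
For a Borel set $D\subset\Pi$, let $\tau_D$ be the first exit time of $\pi^b$ from $D$. The \emph{constant boundary strategy} $(b,D)$ repeats the cycle $(b,\tau_D)$. If $0<\E\tau_D<\infty$, then by renewal theory its growth rate is $V^B+J(b,\tau_D)/\E\tau_D$, and it belongs to $\mathcal K_h$ exactly when $\E\tau_D\ge h$.

For $\lambda\ge0$ define
\[
v_\lambda(b)=\sup_\tau\bigl(J(b,\tau)-\lambda\E\tau\bigr)\ge0,\qquad c(\lambda)=\sup_{b\in\Pi}v_\lambda(b).
\]
As $\lambda\downarrow0$, these increase to $v_0(b)$ and $c(0)$, which may be infinite. For $\lambda>0$ let $D_\lambda=\{v_\lambda>0\}$, and let $\tau_\lambda(b)$ be the exit time of $\pi^b$ from $D_\lambda$. Note that $c(\lambda)>0$ exactly when $\lambda<\bar\lambda$.

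\begin{lemma}\label{lem:stop}
\begin{enumerate}[(i)]
\item There is a function $\omega$ with $\omega(T)\to0$ as $T\to\infty$ such that every cycle satisfies $J(b,\tau)\le J(b,\tau\wedge T)+\omega(T)\E\tau$.
\item The function $(\lambda,b)\mapsto v_\lambda(b)$ is continuous on $(0,\infty)\times\Pi$. For $\lambda>0$, the process
$v_\lambda(\pi_t^b)+\int_0^t(f(\pi^b_s)-\lambda)\,ds$
is a supermartingale, and a martingale up to $\tau_\lambda(b)$. The time $\tau_\lambda(b)$ is integrable and attains $v_\lambda(b)$.
\item Let $A\subset\Pi$ be compact, and let $\lambda$ minimize $\sup_Av_\lambda+\lambda h$ over $[0,\infty)$. If $\lambda'>0$ and $b$ maximizes $v_{\lambda'}$ on $A$, then $(\lambda'-\lambda)(\E\tau_{\lambda'}(b)-h)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $\log R^i$ is a (possibly degenerate) Brownian motion with nonpositive drift. So $\xi_\lambda=\sup_t(\max_i\log R^i_t-\lambda t)$ is integrable for $\lambda>0$, and
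\begin{equation}\label{eq:xi}
J(b,\tau)\le\E\xi_\lambda+\lambda\E\tau .
\end{equation}
On $\{\tau>T\}$, the increment of $\log(b\cdot R)$ over $[T,\tau]$ is at most $\lambda\tau$ plus a copy of $\xi_\lambda$ that is independent of $\mathcal F_T$. Hence we can take $\omega(T)=\inf_{\lambda>0}(\lambda+\E\xi_\lambda/T)$.

(ii) By \eqref{eq:xi}, only times with $\E\tau\le2\E\xi_{\lambda/2}/\lambda$ matter for $v_\lambda$. Thus $v_\lambda(b)$ is locally Lipschitz in $\lambda>0$, uniformly in $b$. Let $v^T_\lambda$ be the supremum over $\tau\le T$. It is continuous in $(T,b)$ because $\pi^b_t$ is continuous in $b$. By (i), $v^T_\lambda\to v_\lambda$ uniformly, which proves continuity.

By finite-horizon optimal stopping theory \cite[Section 2]{PS}, the process $v_\lambda^{T-t}(\pi^b_t)+\int_0^t(f-\lambda)\,ds$ is a supermartingale, and a martingale until its first term vanishes. Let $T\to\infty$. We obtain the supermartingale property, and the martingale property until $v_\lambda(\pi_t^b)\le\eps$, for every $\eps>0$. Now let $\eps\to0$. The martingale property and \eqref{eq:xi} give $\frac\lambda2\E(\tau_\lambda(b)\wedge t)\le c(\lambda)+\E\xi_{\lambda/2}$. Integrability and optimality follow as $t\to\infty$.

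(iii) We have
\[
v_{\lambda'}(b)+(\lambda'-\lambda)\E\tau_{\lambda'}(b)\le\sup_Av_\lambda\le v_{\lambda'}(b)+(\lambda'-\lambda)h .\qedhere
\]
\end{proof}

Next, put
\[
G_b(t)=\sup\{J(b,\tau):\E\tau\le t\},\qquad G(t)=\sup_{b\in\Pi}G_b(t).
\]
The function $G_b$ is nondecreasing, and $0\le G_b(t)\le\bar\lambda t$. It is also concave. Indeed, two stopping times can be pasted along an event in $\mathcal F_0$, and by Lyapunov's convexity theorem this realizes every convex combination of their pairs $(\E\tau,J)$. Since $v_\lambda(b)=\sup_t(G_b(t)-\lambda t)$, we obtain
\begin{equation}\label{eq:dual}
G_b(h)=\inf_{\lambda>0}\bigl(v_\lambda(b)+\lambda h\bigr),\qquad
\widehat G(h)=\inf_{\lambda>0}\bigl(c(\lambda)+\lambda h\bigr),
\end{equation}
where $\widehat G$ is the least concave majorant of $G$. Both infima are attained if $\lambda=0$ is admitted.

\subsection{Verification Theorem}

\begin{theorem}\label{thm:ver}
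Let $h>0$.
\begin{enumerate}[(a)]
\item $V^o(h)\le V^B+\widehat G(h)/h$.
\item $V^1(h)=V^B+G(h)/h$. The same value is obtained if the supremum is taken only over constant boundary strategies in $\mathcal K_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda>0$. Apply Lemma \ref{lem:stop}(ii) between $\tau_n\wedge T$ and $\tau_{n+1}\wedge T$, use $v_\lambda\ge0$, and sum over $n$. This gives
\begin{equation}\label{eq:ver}
\E\int_0^Tf(\pi_t)\,dt\le\lambda T+\E\sum_{n:\tau_n\le T}v_\lambda(\eta_n).
\end{equation}
Together with \eqref{eq:budget} and \eqref{eq:dual}, this proves (a) and the upper bound in (b).

For the lower bound, note that $G(h)>0$ because $f(\pi^*)>0$. By \eqref{eq:mix} it suffices to fix an interior $b$ with $G_b(h)>0$ and to approach the rate $V^B+G_b(h)/h$ by constant boundary strategies in $\mathcal K_h$. Since $d\ge2$, the process $\pi^b$ almost surely misses any given point of $\Pi\setminus\{b\}$. Let $\lambda\ge0$ minimize $v_\lambda(b)+\lambda h$, and let $\eps>0$. We use Lemma \ref{lem:stop}(iii) with $A=\{b\}$.

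\emph{Case 1: $\lambda>0$ and $v_\lambda(b)=0$.} For $0<\lambda'<\lambda$, the strategy $(b,D_{\lambda'})$ lies in $\mathcal K_h$ and has rate at least $V^B+\lambda'$. This suffices, since $G_b(h)=\lambda h$.

\emph{Case 2: $\lambda>0$ and $v_\lambda(b)>0$.} Choose $0<\lambda_1<\lambda<\lambda_2$ with $b\in D_{\lambda_2}$ and $\|v_{\lambda_1}-v_{\lambda_2}\|_\infty\le\eps$. Put $\bar\tau=\tau_{\lambda_1}(b)$. As points are missed, the compact set $\Pi\setminus D_{\lambda_2}$ can be covered by finitely many closed balls $B_l$ with
\[
\E\bigl[\bar\tau;\ \pi^b\text{ visits }B_l\text{ during }[0,\bar\tau]\bigr]\le\eps .
\]
Remove the sets $B_l\setminus D_{\lambda_2}$ from $D_{\lambda_1}$ one at a time. The mean exit time starts at a value $\ge h$, ends at a value $\le h$, and falls by at most $\eps$ in each step. So some $D$ with $D_{\lambda_2}\subset D\subset D_{\lambda_1}$ has $h\le\E\tau_D\le h+\eps$. The martingale property gives
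\[
J(b,\tau_D)=v_{\lambda_1}(b)+\lambda_1\E\tau_D-\E v_{\lambda_1}(\pi^b_{\tau_D})\ge G_b(h)-\eps .
\]

\emph{Case 3: $\lambda=0$.} Now $G_b(h)=v_0(b)$, and $\E\tau_{\lambda'}(b)\le h$ for all $\lambda'>0$. We work in logarithmic coordinates and call the process $Y$. Take $\lambda'$ small, intersect $D_{\lambda'}$ with a large ball, and let $U$ be the component containing $Y_0$. Then $\E\tau_U\le h$ and $J(b,\tau_U)\ge G_b(h)-\eps$. We lengthen this cycle by cutting a small hole in $\partial U$.

Choose a unit vector $\nu$ such that $\nu\cdot Y$ has nonnegative drift, and let $z\in\partial U$ maximize $\nu\cdot z$ on $\overline U$. Fix $L_0$ with $\overline U\subset B(0,L_0)$. For $L\ge L_0$ put
\[
F=\partial U\setminus B(z,\delta),\qquad D(L)=B(0,L)\setminus F,
\]
with open balls. Then $\tau_{D(L)}=\tau_U$ unless $Y_{\tau_U}\in B(z,\delta)$, and the probability of this exception tends to $0$ with $\delta$. Moreover, $\log(b\cdot R_t)\ge\log b_\iota$ for all $t$, and $\log(b\cdot R_{\tau_U})$ is bounded. For small $\delta$ we therefore have $J(b,\tau_{D(L)})\ge G_b(h)-2\eps$ for all $L$, and $\E\tau_{D(L_0)}\le h+\eps$.

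The open set $U\cup B(z,\delta)\cup\{y:\nu\cdot y>\nu\cdot z\}$ is connected and does not meet $F$. Hence $Y$ enters the half-space before hitting $F$ with positive probability, and from there its mean exit time from the half-space is infinite. Thus $\E\tau_{D(L)}\to\infty$ as $L\to\infty$. This mean is continuous in $L$, because the exit time from $B(0,L)$ is almost surely continuous at each fixed $L$. So it lies in $[h,h+\eps]$ for some $L$.

In Cases 2 and 3 the claim follows as $\eps\to0$.
\end{proof}

\subsection{Existence of a solution}

\begin{theorem}\label{thm:two}
In every market and for every $h>0$,
\[
V^o(h)=V^B+\widehat G(h)/h,
\]
and this value is attained by a strategy with at most two targets. The strategy either runs the cycles of two constant boundary strategies in a deterministic order, or runs the cycles of one, interrupted by periods of deterministic length in which only asset $\iota$ is held.
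\end{theorem}

\begin{proof}
Let $\lambda\ge0$ minimize $c(\lambda)+\lambda h$. We use Lemma \ref{lem:stop}(iii) with $A=\Pi$ to find cycles satisfying
\begin{equation}\label{eq:cycles}
J(b_\pm,\tau_\pm)=c(\lambda)+\lambda\E\tau_\pm,\qquad \E\tau_-\le h\le\E\tau_+ .
\end{equation}
The long cycle $(b_+,\tau_+)$ is constructed only if $\lambda>0$.

\emph{The short cycle.} Take $\lambda_n\downarrow\lambda$ and maximizers $b_n$ of $v_{\lambda_n}$. We may assume $b_n\to b_-$. Since $\E\tau_{\lambda_n}(b_n)\le h$, Lemma \ref{lem:stop}(i) gives $c(\lambda_n)\le v^T_\lambda(b_n)+\omega(T)h$. Letting $n\to\infty$ and then $T\to\infty$ shows that $v_\lambda(b_-)=c(\lambda)$.

As $\lambda'\downarrow\lambda$, the times $\tau_{\lambda'}(b_-)$ increase to the exit time $\tau_-$ from $D_-=\bigcup_{\lambda'>\lambda}D_{\lambda'}$. Exit times from open sets are lower semicontinuous in the starting point, so $\tau_{\lambda'}(b_-)\le\liminf_n\tau_{\lambda_n}(b_n)$. Fatou's lemma yields $\E\tau_-\le h$. By dominated convergence,
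\[
J(b_-,\tau_-)-\lambda\E\tau_-=\lim_{\lambda'\downarrow\lambda}v_{\lambda'}(b_-)=c(\lambda).
\]

\emph{The long cycle.} Let $\lambda>0$. Take $\lambda_n\uparrow\lambda$ and maximizers $b_n\to b_+$ of $v_{\lambda_n}$. By continuity $v_\lambda(b_+)=c(\lambda)$. Since $\E\tau_{\lambda_n}(b_n)\ge h$, we have $v_{\lambda'}(b_n)\ge c(\lambda_n)+(\lambda_n-\lambda')h$ for $0<\lambda'<\lambda_n$. In the limit,
\[
c(\lambda)+(\lambda-\lambda')h\le v_{\lambda'}(b_+)\le c(\lambda)+(\lambda-\lambda')\E\tau_{\lambda'}(b_+),
\]
so $\E\tau_{\lambda'}(b_+)\ge h$. As $\lambda'\uparrow\lambda$, these times decrease to the exit time $\tau_+$ from $D_+=\bigcap_{0<\lambda'<\lambda}D_{\lambda'}$. Dominated convergence gives \eqref{eq:cycles}. Note also that $J(b_+,\tau_+)<\bar\lambda\E\tau_+$, because the process spends no time at $\pi^*$. Hence $\lambda<\bar\lambda$.

\emph{The strategy.} In all cases $c(\lambda)>0$, so the cycles have positive mean length. If $\lambda>0$, choose $p\in[0,1]$ with $p\E\tau_-+(1-p)\E\tau_+=h$, and let $\lfloor pn\rfloor$ of the first $n$ cycles be short and the others long. If $\lambda=0$, repeat the short cycle, and after repetition number $k^2$ hold $e_\iota$ for $2k(h-\E\tau_-)$ time units, for $k=1,2,\dots$

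In both cases the strong law of large numbers shows that, almost surely, the number of trades per time unit tends to $1/h$ and the time average of $f(\pi_t)$ tends to $(c(\lambda)+\lambda h)/h$. The expectations converge as well: $f$ is bounded, and the number of trades up to time $T$ is at most a constant times one plus a renewal counting process. Theorem \ref{thm:ver}(a) completes the proof.
\end{proof}

Thus $V^1(h)=V^o(h)$ exactly when $G$ touches its concave majorant at $h$.

\begin{remark}\label{rem:one}
The proof shows why one stock is special. Lemma \ref{lem:stop} also holds for $d=1$. For $0<\lambda<\bar\lambda$, the martingale property implies $f\ge\lambda$ at every maximizer of $v_\lambda$. If there were two maximizers, strict concavity would give $f>\lambda$ between them. Starting there and waiting until one of them is reached would earn more than $c(\lambda)$. So $b_-=b_+$. In higher dimension, two points no longer enclose a region.
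\end{remark}

For frequent trading, uniqueness survives. The quartic functions in the next proof are those of \cite{AW}; see also \cite{AMS}.

\begin{proposition}\label{prop:small}
In each market there is $h_0>0$ such that, for all $h<h_0$, a strategy with one target attains $V^o(h)$.
\end{proposition}

\begin{proof}
The multiplier $\lambda<\bar\lambda$ of the previous proof satisfies $c(\lambda)\le\widehat G(h)\le\bar\lambda h$, so it tends to $\bar\lambda$ as $h\to0$. It therefore suffices to show that $v_\lambda$ has a unique maximizer for $\lambda=\bar\lambda-\eps^2$ and small $\eps$. On the boundary of $\Pi$ we then have $f<\lambda$ and $v_\lambda=0$.

Center the logarithmic coordinates at $\pi^*$, and rescale space by $\eps$ and time by $\eps^2$. After a fixed linear change of variables, the generator is $\frac12\Delta+\eps\nu\cdot\nabla$ for a constant vector $\nu$, and the running reward $q_\eps=(f-\lambda)/\eps^2$ converges locally in $C^1$ to $1-\sum a_ix_i^2$, with all $a_i>0$. The rescaled value function is $u_\eps=v_\lambda/\eps^4$.

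For $\Sigma>0$ let $k_i>0$ solve $k_i+2k_i^2/\Sigma=a_i$. As $\Sigma$ runs from $0$ to $\infty$, the ratio $\sum k_i/\Sigma$ runs from $\infty$ to $0$, so we can arrange that $\Sigma=\sum k_i$. The $C^{1,1}$ function
\[
\psi_s(x)=\frac1{2\Sigma}\Bigl(s-\sum k_ix_i^2\Bigr)_+^2
\]
then satisfies $\frac12\Delta\psi_s=\sum a_ix_i^2-s$ on $\{\psi_s>0\}$. If $s>1$ and $\eps$ is small, this set contains $\{q_\eps\ge0\}$, since $k_i<a_i$. It\^o's formula gives $u_\eps\le\psi_s$ for small $\eps$. If $0<s<1$, stopping on leaving $\{\psi_s>0\}$ gives $u_\eps\ge\psi_s$ for small $\eps$. Hence $u_\eps\to\psi_1$ uniformly, and all maximizers tend to $0$.

Near $0$, the martingale property means that $\frac12\Delta u_\eps+\eps\nu\cdot\nabla u_\eps=-q_\eps$. Interior Schauder estimates give convergence in $C^2$ there. The Hessian of $\psi_1$ at $0$ is negative definite, so $u_\eps$ is strictly concave on a fixed ball around $0$ for small $\eps$.
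\end{proof}

\subsection{An example with two stocks}

\begin{theorem}\label{thm:example}
For every $h>0$ there is a market with two stocks and $V^B=0$ such that $V^1(h)<\frac23V^o(h)$.
\end{theorem}

We use one calm and one volatile stock. A small holding of the calm stock earns a steady return and needs almost no trades. The volatile stock earns a certain amount per trade, and more than twice as much if it is hedged by a large holding of the calm stock. With one target, the investor has to choose between these two uses of the calm stock.

Let $\rho,\vartheta,\eps\in(0,1)$, let $B^1,B^2$ be Brownian motions with correlation $-\rho$, and set
\[
dS^1_t=S^1_t(\vartheta\eps^3dt+\eps\,dB^1_t),\qquad dS^2_t=S^2_t(\eps^2dt+dB^2_t).
\]
In the variables $x=\pi^1/\eps$ and $y=\pi^2/\eps^2$,
\[
g=\eps^4(\vartheta x+\varphi),\qquad \varphi(x,y)=y-\tfrac12(x^2-2\rho xy+y^2).
\]
The maximizer is $(x,y)=(\vartheta+\rho,\,1+\rho\vartheta)/(1-\rho^2)$. So for small $\eps$ the Merton portfolio is interior, and $V^B=0$. With $\kappa=1-\rho$ we have, by completing the square in $x$ for the second inequality,
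\begin{equation}\label{eq:pointwise}
\varphi\le y-\tfrac\kappa2(x^2+y^2),\qquad
\max\bigl\{\varphi,\ \varphi+\vartheta x-\tfrac12\vartheta^2\bigr\}\le2y-\tfrac\kappa2y^2 .
\end{equation}

All upper bounds come from one test function. Let
\[
u(z)=\tfrac12z^2-2z+2z\log(4/z)\quad\text{for }0<z\le4,
\]
and let $u(0)=0$ and $u=0$ on $(4,\infty)$. Then $u$ is nonnegative, it is $C^1$ on $(0,\infty)$, and $z-\frac12z^2\le-\frac12z^2u''(z)$ for $z\ne4$. The function $U(s)=u(e^s)$ has bounded first and second derivatives, and $\int_\R U=4$. The derivative $u'(z)=z-4+2\log(4/z)$ is convex on $(0,4]$, with $u'(1)<0=u'(4)$. So $u$ has its maximum at some $z_0<1$, where $u(z_0)=2z_0-\frac12z_0^2$. Since $u(1)>1$,
\[
1<C_0:=\max u<\tfrac32 .
\]

\begin{lemma}\label{lem:ito}
Let $a,k>0$, let $(b,\tau)$ be a cycle, and let $\zeta\le\tau$ be a stopping time. For $(w,i)=(x,1)$ and for $(w,i)=(y,2)$,
\[
\E\int_\zeta^\tau\bigl(aw_t-\tfrac k2w_t^2\bigr)dt\le\frac{a^2}{k|\sigma_i|^2}\,\E\bigl[u(kw_\zeta/a);\,\zeta<\tau\bigr]+C\eps\,\E\int_0^\tau(1+x_t^2+y_t^2)\,dt,
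\]
where $C$ depends only on $a$ and $k$.
\end{lemma}

\begin{proof}
We may assume $w_0>0$. Put $z=kw/a$. The process $\log z$ has drift $\mu_i-\frac12|\sigma_i|^2-g(\pi)$ and volatility $\sigma_i-\sigma(\pi)$. We have $|\sigma_i|\ge\eps$, $\mu_i\le\eps|\sigma_i|^2$, $|\sigma(\pi)|\le\eps^2(x+y)$ and $|g|\le2\eps^4(1+x^2+y^2)$. By It\^o's formula, the drift of $u(z)=U(\log z)$ is therefore
\[
|\sigma_i|^2\bigl(\tfrac12z^2u''(z)+O(\eps)(1+x^2+y^2)\bigr).
\]
Integrate from $\zeta$ to $\tau$, and use $u\ge0$ and $aw-\frac k2w^2=\frac{a^2}k(z-\frac12z^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
By a change of the time unit, it suffices to find one market and one $h$. Put $\eta=(3-2C_0)/10$. We choose $\rho$, two auxiliary constants $T$ and $\delta$, and $\vartheta$, in this order. All limits and $o(1)$ terms then refer to $\eps\to0$.

\emph{Step 1: the hedged cycle and the parameters.} Let $Z_t=\exp(B^2_t-t/2)$, and let $\zeta$ be its exit time from $(1-s,1+s)$. It\^o's formula gives $\E\int_0^\zeta Z^2dt=s^2$ and $\E\int_0^\zeta Z^2(Z-1)^2dt=s^4/6$. With $a=6/s^2$ it follows that
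\[
\E\int_0^\zeta\bigl(aZ-\tfrac12a^2(Z-1)^2\bigr)dt\ge\frac6{1+s}-\frac3{(1-s)^2}.
\]
Fix $s$ so small that the right side exceeds $3-\eta$. The integrand equals $\varphi(a,aZ)+\kappa a^2Z$. So we can fix $\rho$ close to $1$, and then $T$ large, such that
\begin{equation}\label{eq:T}
\E\int_0^{\zeta\wedge T}\varphi(a,aZ_t)\,dt\ge3-\eta,\qquad \frac{16}{\kappa\sqrt{2\pi T}}\le\eta .
\end{equation}
Since $x_t\le x_0\max_iS^1_t/S^i_t$, there is a constant $C_T$, depending only on $T$, with $\E\int_0^Tx_t^2dt\le C_Tx_0^2$. Put $M=36/\kappa^3$. Choose $\delta>0$ and then $\vartheta$ such that
\[
\delta\sqrt{C_TM}\le\eta,\qquad 2\vartheta M/\delta\le\eta,\qquad \tfrac12\vartheta^2T\le\eta .
\]

Let $\Gamma_\eps$ be the supremum of $\E\int_0^\tau\varphi(x_t,y_t)\,dt$ over cycles with $\tau\le T$. For $x_0=y_0=a$ we have $(x_t,y_t)\to(a,aZ_t)$ in $L^2([0,T]\times\Omega)$. So $\liminf\Gamma_\eps\ge3-\eta$. On the other hand, $\varphi\le(y-\frac\kappa4y^2)-\frac\kappa4(x^2+y^2)$, and Lemma \ref{lem:ito} gives $\limsup\Gamma_\eps\le2C_0/\kappa$. We pass to a sequence $\eps\to0$ along which $\Gamma_\eps\to\Gamma\in[3-\eta,3/\kappa]$, and define $h$ by
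\[
\tfrac12\vartheta^2h=\Gamma-C_0 .
\]
Then $h>T$ and $\vartheta^2h\le6/\kappa$.

\emph{Step 2: two targets.} Clearly $G(T)\ge\eps^4\Gamma_\eps$. Starting from $x_0=\vartheta$, $y_0=0$ and waiting for a fixed time $t$ gives $\liminf G(t)/\eps^4\ge\frac12\vartheta^2t$. Interpolate linearly between $T$ and $t>h$, and let $t\to\infty$ after $\eps\to0$. This yields
\begin{equation}\label{eq:lower}
\liminf\widehat G(h)/\eps^4\ge\Gamma+\tfrac12\vartheta^2(h-T)\ge2\Gamma-C_0-\eta .
\end{equation}

\emph{Step 3: one target.} Let $(b,\tau)$ be any cycle with $\E\tau\le h$ and $J(b,\tau)\ge0$. The following estimates are uniform in the cycle. Put $I=\E\int_0^\tau(x^2+y^2)\,dt$, which is finite. By \eqref{eq:pointwise} and Lemma \ref{lem:ito},
\[
\tfrac\kappa4I\le\E\int_0^\tau(\vartheta x-\tfrac\kappa4x^2)\,dt+\E\int_0^\tau(y-\tfrac\kappa4y^2)\,dt\le\frac{\vartheta^2h+2C_0}\kappa+C\eps(h+I).
\]
Hence $I\le M+o(1)$. In particular, $\E|\log X_{T\wedge\tau}|=o(1)$.

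Next we bound what the volatile stock contributes after time $T$. We have $y_T=y_0S^2_T/X_T$, the function $U$ is Lipschitz with integral $4$, and the density of $\log S^2_T$ is at most $1/\sqrt{2\pi T}$. So Lemma \ref{lem:ito} and \eqref{eq:T} give
\begin{equation}\label{eq:tail}
\E\int_{T\wedge\tau}^\tau(2y-\tfrac\kappa2y^2)\,dt\le\frac4\kappa\,\E u(\kappa y_0S^2_T/2)+o(1)\le\eta+o(1).
\end{equation}

Suppose first that $x_0\ge\delta$. Apply Lemma \ref{lem:ito} to $x$, with coefficients $\vartheta$ and $4\vartheta/\delta$. As $u(4x_0/\delta)=0$, we get $\E\int_0^\tau\vartheta x\,dt\le2\vartheta M/\delta+o(1)\le\eta+o(1)$. The expected integral of $\varphi$ is at most $\Gamma_\eps$ up to time $T\wedge\tau$. Afterwards it is at most $\eta+o(1)$, by \eqref{eq:pointwise} and \eqref{eq:tail}. Thus $J(b,\tau)/\eps^4\le\Gamma+2\eta+o(1)$.

Suppose now that $x_0<\delta$. Up to time $T\wedge\tau$ we use
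\[
\varphi+\vartheta x\le\tfrac12\vartheta^2+(y-\tfrac12y^2)+xy,
\]
with Lemma \ref{lem:ito} for the middle term and the Cauchy--Schwarz inequality for the last. Afterwards we use \eqref{eq:pointwise} and \eqref{eq:tail}. This gives
\[
J(b,\tau)/\eps^4\le\tfrac12\vartheta^2h+C_0+\delta\sqrt{C_TM}+\eta+o(1)\le\Gamma+2\eta+o(1).
\]

So $\limsup G(h)/\eps^4\le\Gamma+2\eta$. By \eqref{eq:lower} and Theorems \ref{thm:ver} and \ref{thm:two},
\[
\limsup\frac{V^1(h)}{V^o(h)}\le\frac{\Gamma+2\eta}{2\Gamma-C_0-\eta}<\frac23,
\]
where the last step holds because $\Gamma\ge3-\eta>2C_0+8\eta$.
\end{proof}

\begin{remark}
Whenever $V^1(h)<V^o(h)$, the multiplier in \eqref{eq:cycles} is positive, since otherwise $G(h)\ge J(b_-,\tau_-)=\widehat G(h)$. Furthermore $b_-\ne b_+$ and $\E\tau_-<h<\E\tau_+$. Now charge the fraction $1-e^{-c(\lambda)}$ of wealth for each trade, as in \cite{MP}. By \eqref{eq:ver} and \eqref{eq:cycles}, the optimal growth rate is $V^B+\lambda$, and both $(b_-,D_-)$ and $(b_+,D_+)$ attain it. For no fee is a one-target strategy with frequency $1/h$ optimal, since it would then attain $V^o(h)$. The optimal frequency thus jumps over $1/h$. This is where the intermediate value argument of \cite{CW} breaks down for two stocks.
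\end{remark}

\section{The price of using one target}\label{sec:eff}

\subsection{Efficiency}

\begin{definition}
The efficiencies with one target and with arbitrary targets are
\[
E^1(h)=\frac{V^1(h)-V^B}{V^M-V^B},\qquad E^o(h)=\frac{V^o(h)-V^B}{V^M-V^B}.
\]
\end{definition}

All our examples have $V^B=0$, and then $E^o$ is the efficiency used in \cite{CW}.

Let $\mathcal Q$ be the set of nonincreasing functions $E:(0,\infty)\to[0,1]$ such that $tE(t)$ is nondecreasing. For $E\in\mathcal Q$, define $E^\sharp$ by requiring that $tE^\sharp(t)$ be the least concave majorant of $tE(t)$. In interpolation theory, functions like $tE(t)$ are called quasiconcave, and $E^\sharp\le2E$ is classical \cite[Chapter 2, Section 5]{BS}. The bound $E\le1$ refines this inequality.

\begin{theorem}\label{thm:root}
In every market $E^1\in\mathcal Q$ and $E^o=(E^1)^\sharp$. For every $h>0$,
\[
1-E^1(h)\le\sqrt{1-E^o(h)},\qquad\text{and in particular}\qquad E^1(h)\ge\tfrac12E^o(h).
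\]
\end{theorem}

\begin{proof}
Each $G_b$ is concave and nondecreasing, with $0\le G_b(t)\le\bar\lambda t$. So the first two claims follow from Theorems \ref{thm:ver} and \ref{thm:two}. Put $e=E^1(h)$. Since $E^1\in\mathcal Q$, we have for all $t$
\[
tE^1(t)\le\max\{\min(t,eh),\,et\}\le(1-e)eh+et .
\]
The right side is affine in $t$. Evaluating it at $t=h$ gives $E^o(h)\le2e-e^2=1-(1-e)^2$.
\end{proof}

\subsection{Markets with many stocks}

We now show that Theorem \ref{thm:root} contains all restrictions on the limits of the efficiency curves. The construction rests on a known transition. An average of $n$ independent exponential martingales with variance rate $s^2$ stays near $1$ until about time $2\log n/s^2$, and then collapses. This is the transition of the random energy model \cite{D}; see also \cite{BBM}. A diversified sector can therefore be given any prescribed lifetime. We need estimates that hold for all initial weights and all stopping times, and we prove them directly.

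Fix $0<t_1<\dots<t_m$ and $p_1,\dots,p_m>0$ with $\sum_jp_j<1$. For large $n$ put
\[
\beta=\frac1{\log n},\qquad s_j^2=\frac{2\log n}{t_j}.
\]
The $n$-th market has $m$ sectors of $n$ stocks each, with
\[
dS^{ji}_t=S^{ji}_t\bigl(\beta^2p_j\,dt+\beta\,dW^j_t+s_j\,dW^{ji}_t\bigr),\qquad 1\le j\le m,\quad 1\le i\le n,
\]
where all Brownian motions are independent. Write $x^j=\sum_i\pi^{ji}$ for the weight of sector $j$, and $Q=\sum_{j,i}s_j^2(\pi^{ji})^2$. Then
\begin{equation}\label{eq:gn}
g=\beta^2\sum_j\bigl(p_jx^j-\tfrac12(x^j)^2\bigr)-\tfrac12Q .
\end{equation}
The Merton portfolio has equal weights within each sector, and $x^j=p_j/(1+s_j^2/(n\beta^2))$. So it is interior, and $V^M\sim\frac12\beta^2\sum_jp_j^2$. For large $n$ we have $V^B=0$.

\begin{proposition}\label{prop:sectors}
Let $\alpha_k=\sum_{j\ge k}p_j^2\big/\sum_jp_j^2$. For every $h>0$, the efficiencies $E^1_n$ of these markets satisfy
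\[
\lim_{n\to\infty}E^1_n(h)=\max_k\ \alpha_k\min(1,t_k/h).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: sector weights hardly move.} Let $\theta=\sigma(\pi^*)$. The drift of each stock is the inner product of its volatility vector with $\theta$, and $|\theta|^2=2V^M\le\beta^2$. Let $P_j$ be the orthogonal projection onto the Brownian coordinates of sector $j$. Between trades, It\^o's formula gives
\[
dx^j=\bigl(P_j\sigma(\pi)-x^j\sigma(\pi)\bigr)\cdot\bigl(dW+(\theta-\sigma(\pi))\,dt\bigr).
\]
The first factor has norm at most $|\sigma(\pi)|$, and $|\sigma(\pi)|^2\le\beta^2+Q$. By Doob's inequality, every cycle with $\E\tau\le h$ and $\E\int_0^\tau Q\,dt\le\beta^2h$ therefore satisfies
\begin{equation}\label{eq:still}
\E\sup_{t\le\tau}|x^j_t-x^j_0|\le C\beta,
\end{equation}
where $C$ depends only on $h$.

\emph{Step 2: lower bound.} Fix $k$ and $0<t<\min(h,t_k)$. Put $b_{ji}=p_j/n$ for $j\ge k$, and hold the remaining wealth $b_0>0$ in the bond. Let $Z^{ji}_r=\exp(s_jW^{ji}_r-s_j^2r/2)$. Choose $q>1$ with $qt<t_k$, and then $\chi>0$ with $\chi q<(q-1)(1-qt/t_k)$. Let $\tau$ be the minimum of $t$ and the first time at which some $Z^{ji}$ with $j\ge k$ reaches $n^{1-\chi}$. Since $\E(Z^{ji}_t)^q=n^{q(q-1)t/t_j}$, the maximal inequality gives
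\[
\Prob(\tau<t)\le m\,n^{\chi q-(q-1)(1-qt/t_k)}\to0 .
\]
Write $S^{ji}=F^jZ^{ji}$. The factor $F^j$ is independent of $Z^{ji}$, and its second moments on $[0,t]$ are bounded uniformly in $n$. Before $\tau$ we have $(\pi^{ji})^2\le b_0^{-2}n^{-1-\chi}(F^j)^2Z^{ji}$. Hence $\E\int_0^\tau Q\,dr=O(n^{-\chi}\log n)=o(\beta^2)$. Now \eqref{eq:gn} and \eqref{eq:still} give $J(b,\tau)/V^M\to\alpha_kt$. Letting $t\uparrow\min(h,t_k)$ proves the lower bound, by Theorem \ref{thm:ver}(b).

\emph{Step 3: upper bound.} For each $n$ choose a cycle with $\E\tau\le h$ and $J(b,\tau)\ge G(h)-o(\beta^2)$. By \eqref{eq:mix} we may assume $b_0\ge\beta^3$. By Step 2, $J(b,\tau)\ge0$ for large $n$. Then \eqref{eq:gn} gives $\E\int_0^\tau Q\,dt\le\beta^2h$, so \eqref{eq:still} applies.

Let $x^j_t$ denote the sector weight of the untraded portfolio, also for $t>\tau$. For $q\in(0,1)$ we have $x^j_t\le(x^j_t)^q\le\beta^{-3}\sum_i(b_{ji}S^{ji}_t)^q$ and $\sum_ib_{ji}^q\le n^{1-q}$. Therefore
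\[
\E x^j_t\le\beta^{-3}e^{\beta^2t}\,n^{(1-q)(1-qt/t_j)} .
\]
Given $t'>t_j$, choose $q$ with $qt'>t_j$. It follows that
\begin{equation}\label{eq:death}
\E x^j_{t'}\to0\qquad\text{and}\qquad\int_{t'}^\infty\E x^j_t\,dt\to0 .
\end{equation}
Together with \eqref{eq:still}, this gives
\begin{equation}\label{eq:choice}
x^j_0\,\Prob(\tau\ge t')\le\E x^j_{t'}+C\beta\to0\qquad\text{for all }t'>t_j .
\end{equation}
In words, an investor who holds a sector must trade before its lifetime ends.

Pass to any subsequence along which $x^j_0\to\xi_j$ for all $j$, and put $H=t_m+1$. By \eqref{eq:gn}, \eqref{eq:still} and \eqref{eq:death},
\[
J(b,\tau)/\beta^2\le\E(\tau\wedge H)\sum_j\bigl(p_j\xi_j-\tfrac12\xi_j^2\bigr)+o(1).
\]
If all $\xi_j$ vanish, the right side tends to $0$. Otherwise let $k$ be the least index with $\xi_k>0$. Then the sum is at most $\frac12\sum_{j\ge k}p_j^2$, and \eqref{eq:choice} shows that $\limsup\E(\tau\wedge H)\le\min(h,t_k)$. Hence $\limsup J(b,\tau)/V^M\le\alpha_k\min(h,t_k)$.
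\end{proof}

\subsection{Comparison of the efficiencies}

\begin{theorem}\label{thm:all}
Let the market, including the number of stocks, vary.
\begin{enumerate}[(a)]
\item The pointwise limits of the pairs of curves $(E^1,E^o)$ are exactly the pairs $(E,E^\sharp)$ with $E\in\mathcal Q$.
\item For each $h>0$, the closure of the set of pairs $(E^1(h),E^o(h))$ is
\[
\bigl\{(e_1,e)\in[0,1]^2:\ 1-\sqrt{1-e}\le e_1\le e\bigr\}.
\]
\end{enumerate}
Both statements remain true if only markets with $V^B=0$ are admitted.
\end{theorem}

\begin{proof}
(a) The set $\mathcal Q$ is closed under pointwise convergence. For $E\in\mathcal Q$ the function $tE(t)$ is $1$-Lipschitz. So pointwise convergence $E_n\to E$ in $\mathcal Q$ is equivalent to locally uniform convergence of $tE_n(t)$ on $[0,\infty)$, and it is metrizable.

Such convergence implies $E_n^\sharp\to E^\sharp$. Indeed, $\liminf E_n^\sharp\ge E^\sharp$ follows by considering chords. Conversely, let $c+\lambda t$ be an affine majorant of $tE(t)$, so that $c,\lambda\ge0$. Let $\eps>0$ and $T=(c+\eps)/\eps$. For large $n$ we have $tE_n(t)\le c+\eps+\lambda t$ on $(0,T]$, and hence $E_n(t)\le E_n(T)\le\lambda+\eps$ for $t\ge T$. So $c+\eps+(\lambda+\eps)t$ majorizes $tE_n(t)$, which gives $\limsup E_n^\sharp\le E^\sharp$.

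In view of Theorem \ref{thm:root}, it remains to approximate a given $E\in\mathcal Q$ by curves $E^1$. We have $E(h)=\sup_tE(t)\min(1,t/h)$. So $E$ is the limit of the functions $\max_k\alpha_k\min(1,t_k/h)$, where $\alpha_k=E(t_k)$ and the finite grids $\{t_k\}$ increase to a dense subset of $(0,\infty)$. Raising $\alpha_1$ to $1$ changes the value at $h$ by at most $t_1/h$, which tends to $0$. After an arbitrarily small perturbation, $1=\alpha_1>\dots>\alpha_m>\alpha_{m+1}:=0$. Now take $p_j$ proportional to $\sqrt{\alpha_j-\alpha_{j+1}}$ and apply Proposition \ref{prop:sectors}.

(b) One inclusion is Theorem \ref{thm:root}. For the other, let $0\le a\le e_1\le1$ and define $E\in\mathcal Q$ by $tE(t)=\max\{\min(t,ah),\,e_1t\}$. Then $E(h)=e_1$. For $t\ge ah$ the least concave majorant is $ah+e_1(t-ah)$, so $E^\sharp(h)=a+e_1(1-a)$. As $a$ varies, this takes every value in $[e_1,\,2e_1-e_1^2]$. Apply (a).
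\end{proof}

At low efficiencies, Theorem \ref{thm:all} shows that the factor $\frac12$ in Theorem \ref{thm:root} cannot be raised. At high efficiencies, it shows that the ratio of the losses, $(V^M-V^1(h))/(V^M-V^o(h))$, has no upper bound valid in all markets.

Our examples use extreme parameters and are not meant as calibrations. The sharpness in Theorem \ref{thm:all} is obtained as the number of stocks tends to infinity. We do not know the best bound for a fixed number of stocks, and the constant $\frac23$ in Theorem \ref{thm:example} is not claimed to be optimal.

\end{document}
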